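# The Oracle Complexity of Planning Is the Square Root of the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many exact queries are needed to solve a discounted Markov decision process (MDP) with horizon $H=1/(1-\gamma)$. A query either returns a gradient of the saddle-point formulation of reinforcement learning or evaluates an arbitrary policy. This model contains value iteration, policy iteration, exact policy gradient methods and primal-dual methods. At constant accuracy, the answer is $\Theta(H)$ for deterministic algorithms and $\tilde\Theta(\sqrt H)$ for randomized ones. The randomized algorithm uses only Bellman backups, and its query count is polylogarithmic in the accuracy and in the size of the MDP. The matching lower bound needs no span assumption and holds for MDPs with two actions and $\mathrm{poly}(H)$ states. More generally, with $R\le\sqrt H$ rounds of parallel queries, $H/R$ queries are necessary and sufficient, up to logarithmic factors in both counts.

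## 1 INTRODUCTION

In reinforcement learning (RL), an action may pay off only about $H=1/(1-\gamma)$ steps after it is taken. This delay is costly even without noise: the general guarantees for value iteration, policy iteration and natural policy gradient all require on the order of $H$ exact iterations [2, 5].

Cheng, Tachet des Combes, Boots and Gordon [1] reduced RL to online learning through the saddle-point form of its linear program. Because every loss in their reduction comes from the same MDP, they proposed speeding up learning with control variates and predictions of future gradients. In this work we find the limit of such acceleration. We give the learner exact gradients, exact policy evaluation, unlimited memory and unlimited computation, and we count its queries.

We prove three results.

1. Deterministic algorithms need $\Omega(H)$ queries, so value iteration is optimal among them (Theorem 1).
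2. Randomized algorithms that make $T$ queries in $R$ rounds need $RT=\Omega(H/\log^4H)$. In particular, $T=\Omega(\sqrt H/\log^2H)$ (Theorem 2).
3. A randomized algorithm attains this trade-off up to logarithmic factors. In particular, $\tilde O(\sqrt H)$ Bellman backups solve every MDP (Theorem 3).

Thus randomization gives a quadratic speedup, while free policy evaluation saves at most logarithmic factors in the worst case. Theorem 2 also rules out any reduction from policy optimization to polylogarithmically many black-box policy evaluations.

Earlier lower bounds for planning with exact updates restrict the algorithm. Goyal and Grand-Clément [3] and Lee and Ryu [4] show that the rate of value iteration is essentially optimal when iterates stay in the span of past backups. Other bounds concern policy mirror descent [5] or policy iteration [6, 7]. Theorem 3 shows that the span restriction cannot be dropped for randomized algorithms. To our knowledge, Theorem 2 is the first polynomial lower bound for arbitrary randomized planners with exact policy evaluation. Matrix-vector complexity has been studied for regression [14] and matrix games [15, 16], with oracles that do not solve linear systems for the learner. The minimax bounds for a generative model [8, 9] count noisy samples, which is a different resource.

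The closest upper bound is due to Jin, Karmarkar, Sidford and Wang [12], building on variance-reduced value iteration [10, 11]. Given a separate sampling oracle, they use $\tilde O(H/h)$ backups and $\tilde O(h^2)$ reusable samples per state-action pair. Balancing these counts gives $H^{2/3}$. We follow their outer loop, but we need only $\tilde O(h)$ samples per pair and extract them from backups.

Finally, our results concern queries. The algorithm runs in polynomial time, but we do not claim that it improves the running times surveyed in [13].

## 2 SETUP & PRELIMINARIES

Let $\mathcal S$ and $\mathcal A$ be finite state and action sets. The reward $r\in[0,1]^{\mathcal S\times\mathcal A}$ and the discount $\gamma$ are known. The transition matrix $P\in\mathbb R^{|\mathcal S||\mathcal A|\times|\mathcal S|}$ is unknown. As in [1], values are normalized:
$$V^\pi(s)=(1-\gamma)\,\mathbb E\Big[\sum_{t\ge0}\gamma^tr(s_t,a_t)\ \Big|\ s_0=s\Big]\in[0,1].$$
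Policies are stationary and may be stochastic. A policy is $\epsilon$-optimal at $s$ if $V^\pi(s)\ge V^*(s)-\epsilon$.

We write $P_\pi$ for the state transition matrix of $\pi$, $\|\cdot\|$ for the maximum norm, and $\Pi_{\mathcal U}$ for the orthogonal projection onto a subspace $\mathcal U$. Arithmetic is exact. The notation $\tilde O$ hides factors polylogarithmic in $|\mathcal S|$, $|\mathcal A|$, $H$, $1/\epsilon$ and $1/\delta$, where $\delta$ is the failure probability.

### 2.1 Bellman Operators

A *Bellman operator* with discount $\beta\in[0,1)$ is a map
$$(\mathcal Bv)(s)=\max_a\,[\rho(s,a)+\beta(Pv)(s,a)],$$
where $\rho$ is any known real vector. It is monotone and a $\beta$-contraction. Its fixed point $\bar v$ therefore satisfies
$$\|v-\bar v\|\le\frac{\|\mathcal Bv-v\|}{1-\beta}.\tag{1}$$
Moreover, $\mathcal Bv\le v$ implies $\bar v\le v$, and $\mathcal Bv\ge v$ implies $\bar v\ge v$.

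The operator $\mathcal B^*$ with $\rho=(1-\gamma)r$ and $\beta=\gamma$ has fixed point $V^*$. A policy that is greedy for $v$ is $2H\|v-V^*\|$-optimal at every state [2].

### 2.2 From the Saddle Point to an Oracle

The Lagrangian used in [1] is
$$\mathcal L(v,\mu)=p^\top v+\mu^\top\big(r+H(\gamma P-E)v\big),$$
where $p$ is the initial distribution and $(Ev)(s,a)=v(s)$. Its gradients depend on $P$ only through $Pv$ and $P^\top\mu$. We allow three kinds of *calls*:

- A **backup** takes any $v$ and returns $Pv$.
- A **push** takes any $\mu$ and returns $P^\top\mu$.
- An **evaluation** takes any policy $\pi$, vector $x$ and $\beta\in[0,1)$. It returns $(I-\beta P_\pi)^{-1}x$ and $(I-\beta P_\pi^\top)^{-1}x$.

Evaluations give value functions for arbitrary rewards and occupancy measures for arbitrary initial distributions. An exact step of policy iteration or natural policy gradient costs $O(1)$ calls. So does a full-information round of the online problem in [1].

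A *round* is a batch of calls chosen before any of them is answered. After its last round, the algorithm outputs a policy.

## 3 A DETERMINISTIC VIEW

### 3.1 The Classic Result

Value iteration from $v_0=0$ produces increasing iterates. The policy that is greedy for $v_t$ therefore has value at least $v_t\ge V^*-\gamma^t$. Hence $O(H\log(1/\epsilon))$ backups suffice.

The usual hard example is a chain, along which each backup carries the reward one step [3, 4]. This example is easy without a span restriction. If transitions are deterministic, one backup of a vector with distinct entries reveals all of $P$.

### 3.2 Hiding a Path

Stochastic transitions restore the lower bound against every deterministic algorithm.

**Theorem 1.** *Let $H$ be a sufficiently large integer. For every deterministic algorithm making at most $H/6$ calls, there is an MDP with $H^{O(1)}$ states and actions on which its output is not $1/2$-optimal at a fixed start state.*

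The proof, in Appendix A, is a resisting-oracle argument [21]. By Carathéodory's theorem, $t$ backups cannot distinguish the uniform distribution from some distribution on $t+1$ states. The adversary uses these sparse distributions to extend a path to the reward by one step per call.

This adversary has to see the queries before choosing the MDP. Random queries defeat it, because they can draw samples from all rows of $P$ at once (Lemma 5).

## 4 THE LOWER BOUND

**Theorem 2.** *There is a constant $c>0$ with the following property. Let $H$ be a sufficiently large integer, and let $1\le R\le T$ satisfy*
$$RT\le cH/\log^4H.$$
*There is a distribution over MDPs with two actions, $H^{O(1)}$ states, and a common reward and start state, on which every randomized algorithm making $T$ calls in $R$ rounds outputs a policy that is $1/2$-optimal at the start with probability $o(1)$.*

Here $o(1)$ refers to $H\to\infty$, uniformly over algorithms. Taking $R=T$ gives the bound $\Omega(\sqrt H/\log^2H)$. It applies in particular to every learner in the reduction of [1] that receives exact gradients, however it predicts them.

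We embed a pointer-chasing problem [17] of length about $R$ into the MDP. Each bit of each pointer is stored in a transition of probability about $1/T$, which hides it from $T$ untargeted backups. Following all the pointers takes about $RT$ steps, and this must fit within the horizon. The lemmas of this section are proved in Appendix B.

### 4.1 The Hard MDPs

Set
$$\sigma=\frac1{\ln H},\qquad q=\Big\lceil\frac{10^4T}{\sigma^2}\Big\rceil,\qquad k=H^3,\qquad M=qk,\qquad n=H^8,$$
$$L=\lceil40\log_2H\rceil,\qquad W=2^L,\qquad G=2R+1.$$
By taking $c$ small, we can make $qGL\log H$ an arbitrarily small constant multiple of $H$.

**States.** Besides a start state and a sink, there are three types of states:

- *junctions* $s\in[n]$;
- *vertices* $(i,x)$, for $0\le i\le G$ and $x\in\{0,1\}^L$;
- *gates* $(i,x,y)$, for $0\le i<G$, $x\in\{0,1\}^L$, and binary strings $y$ of length $1$ to $L$.

The *parent* of a gate is obtained by deleting the last bit of $y$. If $y$ has one bit, the parent is the vertex $(i,x)$. Thus each vertex with $i<G$ is the root of a binary tree of gates.

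The *goal* is the vertex $(0,0^L)$. The goal and the sink are absorbing. The reward is $1$ at the goal and $0$ elsewhere.

**Random data.** All the following variables are independent.

- Each gate $e$ has three lists of uniformly random junctions: $Y_e$ of length $M$, and $X_e^0,X_e^1$ of length $k$.
- Each gate has standard Gaussians $\xi_{e,1},\dots,\xi_{e,M}$.
- For each pair of sibling gates, a fair coin declares exactly one of them *open*. We set $o(e)=1$ if $e$ is open and $o(e)=0$ otherwise.

*Layer $i$* is the collection of these variables for gates with first coordinate $i$. Separately, we draw a standard Gaussian matrix $\Xi$, indexed by gates and junctions.

**Moves.** From the start, the agent may move to any vertex $(G,x)$. From a vertex $(i+1,y)$, it may move to the leaf gate $(i,x,y)$ for any $x$. From a junction $s$, it may move to any gate $e$ with $s\in Y_e$, or to the parent of any gate $e$ with $s\in X_e^1$.

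Each choice is implemented by a deterministic binary tree of fixed depth $O(\log H)$, so two actions suffice. Spare leaves, and states with no available move, lead to the sink.

At a gate $e$, both actions lead to junction $s$ with probability $Q(e,s)$, and to the sink with the remaining probability. Here
$$Q=Q^0+\frac{\sigma}{2Hn}\,\Xi,$$
$$Q^0(e,s)=\frac{\gamma}{M+k}\Big(\sum_{j\le M}(1+\sigma\xi_{e,j})\mathbf 1[Y_{e,j}=s]+\sum_{j\le k}\mathbf 1[X^{o(e)}_{e,j}=s]\Big)+\frac1{2Hn}.\tag{2}$$
A gate usually sends the agent to $Y_e$, from which it can try again. After about $q$ tries, an open gate lets it reach the parent. The noise $\xi$ hides which gates are open. The much smaller noise $\Xi$ limits the information in an exact real answer.

**Pointers.** In the tree of $(i,x)$, exactly one leaf has only open gates on its path to the root. Call its label $f_i(x)$. These labels are independent and uniform. Define
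$$x_0=0^L,\qquad x_{i+1}=f_i(x_i).$$

**Lemma 1.** *With probability $1-o(1)$, the construction is a valid MDP in which every policy that is $1/2$-optimal at the start moves from the start to $(G,x_G)$ with probability at least $1/3$.*

A successful algorithm therefore produces a list of at most three strings that contains $x_G$.

### 4.2 From the Oracle to a Game

One evaluation can pass information through all layers. The following game removes this difficulty.

A player initially sees all lists $Y_e,X_e^0,X_e^1$. In each of $2R$ rounds, using earlier answers and private coins, the player does two things.

1. The player submits vectors $u\in[-1,1]^n$ with entries in $2^{-H}\mathbb Z$, and receives $Q^0u$.
2. For each layer, the player submits an arbitrary finite-valued function of that layer, and receives its value. We call this value a *message*.

At most $T$ vectors are submitted in total. For each layer, the submitted vectors and that layer's messages must together be encodable in $\Lambda=H^{18}$ bits.

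**Lemma 2.** *For every algorithm making $T$ calls in $R$ rounds, there is a player whose output, jointly with the layers, is within total variation distance $o(1)$ of the algorithm's. The player uses at most $\Lambda/2$ bits of each layer's budget.*

The answer $Q^0u$ has an entry for every gate. A vector chosen in advance, however, says little about whether a gate is open.

**Lemma 3.** *Fix $U\in\mathbb R^{n\times T}$ and a gate $e$. The laws of $(Y_e,X_e^0,X_e^1,Q^0(e,\cdot)U)$ given $o(e)=0$ and given $o(e)=1$ are within total variation distance $1/40$.*

An adaptive player can target particular gates. The next lemma shows that only a negligible fraction of pointers can be learned this way.

Let $\mathcal F_t$ be the player's history after round $t$, including the coins. For $0\le t\le2R$, define
$$K_t(x,y)=\Pr[f_t(x)=y\mid\mathcal F_t],\qquad D_t=\{x:K_t(x,f_t(x))>4W^{-1/2}\}.$$

**Lemma 4.** *For every player and every $t\le 2R$, we have $\mathbb E|D_t|\le4\Lambda+3W^{1/4}$.*

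### 4.3 Proof of Theorem 2

Take the player from Lemma 2. In round $t$, let the player also request $x_t=f_{t-1}(x_{t-1})$. This is an $L$-bit message from layer $t-1$, so it fits the budget.

The layers are independent given $\mathcal F_t$. Indeed, they are independent initially, and in each round the answer splits into parts that are each determined by the history and one layer. For the same reason, the posterior of layer $t+1$ given $\mathcal F_{t+1}$ depends only on $\mathcal F_t$ and that layer's new answers.

Consequently, given $\mathcal F_t$, the set $D_{t+1}$ is a function of layer $t+1$, while $x_{t+1}$ is a function of layer $t$. The two are conditionally independent. The event $x_t\notin D_t$ says that $K_t(x_t,x_{t+1})\le4W^{-1/2}$. Therefore
$$\Pr[x_t\notin D_t,\ x_{t+1}\in D_{t+1}]\le4W^{-1/2}\,\mathbb E|D_{t+1}|.$$
The lists are independent of the pointers, so $D_0=\emptyset$. Lemma 4 now gives
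$$\Pr[x_{2R}\in D_{2R}]\le8RW^{-1/2}(4H^{18}+3W^{1/4})=o(1),$$
because $R\le H$ and $W\ge H^{40}$.

A list of three strings determined by $\mathcal F_{2R}$ thus contains $x_G=f_{2R}(x_{2R})$ with probability at most $o(1)+12W^{-1/2}=o(1)$. Apply Lemma 1, and take the hard distribution to be the construction conditioned on the event in that lemma. ∎

## 5 ORACLE COMPLEXITY OF SKETCHED VALUE ITERATION

**Theorem 3.** *Let $2\le h\le2H$ and $\epsilon,\delta\in(0,1/2]$. On every MDP, with probability at least $1-\delta$, Algorithm 1 returns a policy that is $\epsilon$-optimal at all states. It makes one round of $\tilde O(h)$ backups, followed by $\tilde O(H/h)$ adaptive backups.*

Taking $h=2\sqrt H$ gives $\tilde O(\sqrt H)$ calls. Larger values of $h$ match the rest of the trade-off in Theorem 2.

### 5.1 A Model from Backups

The first round samples from all rows of $P$. The next lemma is a variant of perfect $\ell_1$ sampling from linear sketches [18]. Appendix C contains its proof and that of Lemma 6.

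**Lemma 5.** *For $\delta'\in(0,1/2]$, there are $O(\log^{5/2}(|\mathcal S|/\delta'))$ random vectors and a decoder with the following property. For each distribution $p$ on $\mathcal S$, the decoder, given the inner products of the vectors with $p$, returns a state whose law is within total variation distance $\delta'$ of $p$.*

Repeating this $N$ times gives a *model* $\hat P$, in which each row is the empirical distribution of $N$ independent samples. Different rows share the random vectors and may be strongly dependent. Our analysis uses no independence between rows.

Given a Bellman operator $\mathcal B$ and a vector $v$, let $\mathrm{Step}(\mathcal B,v)$ be the fixed point of
$$(\hat{\mathcal B}x)(s)=\max_a\,[\rho+\beta Pv+\beta\hat P(x-v)](s,a).\tag{3}$$
This costs one backup. It is the update of operator splitting value iteration [22], with $v$ serving as a control variate as in [10].

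**Lemma 6.** *Let $0<\alpha\le\theta$, $0<\kappa\le1$ and $D,\iota>0$. Let $\mathcal B$ have discount $\beta\le1-\alpha$ and fixed point $w$. Suppose that $\mathcal B$ and $v$ are independent of $\hat P$, and that*
$$\|v-w\|\le D,\qquad\|\mathcal Bv-v\|\le\theta D,\qquad N\ge\frac{96\,\iota\,\theta}{\kappa^2\alpha^2}.$$
*Then $\|\mathrm{Step}(\mathcal B,v)-w\|\le\kappa D$, except with probability $|\mathcal S||\mathcal A|(4e^{-\iota}+N\delta')$.*

### 5.2 Restoring a Small Residual

Lemma 6 is efficient when the residual $\|\mathcal Bv-v\|$ is small. Its output is closer to the fixed point but may have a large residual. We repair this with a recursion that uses anchoring [4, 23]. Define
$$t_j=4h\,(8h)^{-(3/4)^j},\qquad J=\big\lceil\log_{4/3}\log_2(8h)\big\rceil.$$
The sequence $t_j$ is increasing, and
$$t_0=\tfrac12,\qquad t_j^4/t_{j-1}^3=4h,\qquad t_J\ge2h,\qquad2^J=O(\log^{5/2}(8h)).$$

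> **Algorithm 1: Sketched value iteration**
>
> **Procedure** $\mathrm{Smooth}_j(\mathcal B,v,D)$
> 1. If $j=0$, return $v$.
> 2. Set $\alpha=1/(4t_j)$ and $\mathcal B'x=(1-\alpha)\mathcal Bx+\alpha v$.
> 3. Set $v_1=\mathrm{Smooth}_{j-1}(\mathcal B',v,2D)$.
> 4. Set $v_2=\mathrm{Step}(\mathcal B',v_1)$, using the next model.
> 5. Return $v_3=\mathrm{Smooth}_{j-1}(\mathcal B',v_2,\alpha t_{j-1}D)$.
>
> **Main loop** (the parameters are given in Section 5.3)
> 1. In one round, build $m2^J$ independent models. Set $w_0=0$.
> 2. For $i=0,\dots,I-1$:
>    - Restart from the first model. Set $\mathcal B_ix=(1-1/h)\mathcal B^*x+w_i/h$ and $v=w_i$.
>    - For $l=0,\dots,m-1$, replace $v$ by $\mathrm{Smooth}_J(\mathcal B_i,v,2^{-l})$.
>    - Draw $\omega_i$ uniformly from $[0,\Delta)$. Round each entry of $v$ down to $\omega_i+\Delta\mathbb Z$ and clip it to $[0,1]$. Call the result $w_{i+1}$.
> 3. Return a policy that is greedy for $w_I$.

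**Lemma 7.** *Let $N\ge10^6h\iota$, and let $\mathcal B$ have fixed point $\bar v$ with $\|v-\bar v\|\le D$. The procedure $\mathrm{Smooth}_j(\mathcal B,v,D)$ uses $2^j-1$ backups. Unless an application of Lemma 6 fails, its output $v'$ satisfies*
$$\|v'-\bar v\|\le2D,\qquad\|\mathcal Bv'-v'\|\le D/t_j.$$

*Proof.* The count is immediate. For $j=0$, contraction gives $\|\mathcal Bv-v\|\le2D=D/t_0$.

Let $j\ge1$. The map $\mathcal B'$ is a Bellman operator with discount at most $1-\alpha$. Its fixed point $w$ satisfies $\|w-\bar v\|\le(1-\alpha)\|w-\bar v\|+\alpha D$. Hence $\|w-\bar v\|\le D$ and $\|v-w\|\le2D$. By induction,
$$\|v_1-w\|\le4D,\qquad\|\mathcal B'v_1-v_1\|\le2D/t_{j-1}.$$

Apply Lemma 6 with radius $4D$, $\theta=1/(2t_{j-1})\ge\alpha$ and $\kappa=t_{j-1}/(16t_j)$. It requires
$$N\ge 196608\,\iota\,t_j^4/t_{j-1}^3=786432\,h\iota,$$
which holds. We obtain $\|v_2-w\|\le\alpha t_{j-1}D\le D/4$. By induction again,
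$$\|v_3-w\|\le D/2,\qquad\|\mathcal B'v_3-v_3\|\le\alpha D.$$
Thus $\|v_3-\bar v\|\le2D$, and so $\|\mathcal Bv_3-v\|\le3D$. Since $\mathcal Bv_3-\mathcal B'v_3=\alpha(\mathcal Bv_3-v)$, we conclude that $\|\mathcal Bv_3-v_3\|\le4\alpha D=D/t_j$. ∎

### 5.3 Proof of Theorem 3

The outer loop solves a sequence of shorter-horizon problems, as in [12, 20]. Reusing samples across accurate solves is the idea of [12], which we implement by the randomly shifted rounding of Saks and Zhou [19].

Set
$$I=\Big\lceil\frac{4H}h\ln\frac{4H}\epsilon\Big\rceil,\qquad\Delta=\frac\epsilon{8H^2},\qquad m=\Big\lceil\log_2\frac{4|\mathcal S|I}{\delta\Delta}\Big\rceil,$$
$$\iota=\ln\frac{10|\mathcal S||\mathcal A|Im2^J}\delta,\qquad N=\lceil10^6h\iota\rceil,\qquad\delta'=e^{-\iota}/N.$$

Let $\mathcal Kw$ be the fixed point of $x\mapsto(1-1/h)\mathcal B^*x+w/h$. The map $\mathcal K$ preserves $[0,1]^{\mathcal S}$, and
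$$\|\mathcal Kw-V^*\|\le\frac{\|w-V^*\|}{1+(h-1)/H}\le\Big(1-\frac h{4H}\Big)\|w-V^*\|.$$

Define an ideal sequence by $\tilde w_0=0$, with $\tilde w_{i+1}$ obtained by rounding and clipping $\mathcal K\tilde w_i$ using the shift $\omega_i$. This sequence is independent of the models. It satisfies
$$\|\tilde w_I-V^*\|\le e^{-Ih/(4H)}+4H\Delta/h\le\epsilon/(2H),$$
so its greedy policy is $\epsilon$-optimal.

Consider running the inner loop on $\tilde w_i$. Each use of Step has a model that is independent of its input. By Lemma 7, inequality (1) and $t_J\ge2h$, each use of $\mathrm{Smooth}_J$ halves the bound on the distance to $\mathcal K\tilde w_i$. The output is therefore within $2^{-m}$ of $\mathcal K\tilde w_i$, except with probability $\delta/(2I)$.

The probability that some entry of $\mathcal K\tilde w_i$ lies within $2^{-m}$ of the shifted grid is at most $2|\mathcal S|2^{-m}/\Delta\le\delta/(2I)$. Outside these two events, the rounded output equals $\tilde w_{i+1}$. By a union bound and induction, $w_i=\tilde w_i$ for all $i$ with probability at least $1-\delta$.

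The first round uses $\tilde O(m2^JN)=\tilde O(h)$ backups. The rest of the algorithm uses at most $Im2^J+1=\tilde O(H/h)$. ∎

Each fixed point in (3) is the value of a known MDP with horizon $O(h)$, which policy iteration computes in polynomial time [24]. The expected running time is thus polynomial in $|\mathcal S|$, $|\mathcal A|$, $H$, $1/\epsilon$ and $1/\delta$.

## 6 CONCLUSION

With exact gradients and exact policy evaluation, planning takes $\Theta(H)$ deterministic queries or $\tilde\Theta(\sqrt H)$ randomized queries. A sampled model and a control variate attain the randomized rate.

Three questions remain open here. The randomized bounds differ by logarithmic factors. The hard MDPs have a large polynomial number of states, so the exact complexity for smaller state spaces is not determined. The lower bounds also do not cover algorithms that read individual entries of $P$ or use a separate generative model.

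# Appendix

## A Missing Proofs of Section 3

### A.1 Proof of Theorem 1

Let $T=\lfloor H/6\rfloor$ and $n=H^4$. The states are a start state and a pool $[n]$. One pool state is an absorbing goal with reward $1$, and all other rewards are $0$. There are $H^{19}$ actions.

Let $Q$ consist of the rows of $P$ at the $n$ non-goal states. These rows will be supported on the pool. A backup is determined by one right product $Qu$, and a push by one left product $y^\top Q$. An evaluation is determined by the $n$ left products that form $P_\pi$. Let $\mathcal U_t$ and $\mathcal Y_t$ be the spans of the right and left vectors in the first $t$ calls. Then $\dim\mathcal U_t\le t$ and $\dim\mathcal Y_t\le tn$.

**The adversary.** Let $\bar p$ be uniform on the pool, and let every row of $Q_0$ equal $\bar p$. Let $p_0$ be the point mass at the goal. On receiving call $t$, the adversary proceeds as follows.

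1. Using Carathéodory's theorem, choose a distribution $p_t$ on at most $t+1$ pool states with $p_t-\bar p\perp\mathcal U_t$.
2. At each non-goal state in the support of $p_t$, *mark* one previously unmarked row $e$ whose coordinate vector $\mathbf 1_e$ satisfies $\|\Pi_{\mathcal Y_{t-1}}\mathbf 1_e\|_2\le H^{-7}$. Let $\zeta_t$ be the indicator vector of the newly marked rows.
3. Answer the call using
$$Q_t=Q_{t-1}+\gamma\,(\zeta_t-\Pi_{\mathcal Y_{t-1}}\zeta_t)(p_{t-1}-\bar p)^\top.$$

The squared norms in step 2 sum to $\dim\mathcal Y_{t-1}$. At most $TnH^{14}\le H^{19}/6$ rows therefore violate the condition, and each state has at least $H^{19}/2$ eligible actions.

After the algorithm outputs $\pi$, perform steps 2 and 3 once more with $t=T+1$, marking only one row, at the start state. Choose an eligible action to which $\pi$ gives probability at most $2H^{-19}$.

Update $t$ vanishes on $\mathcal U_{t-1}$ from the right and on $\mathcal Y_{t-1}$ from the left. Hence $Q_{T+1}$ is consistent with every answer.

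**Validity.** Updates preserve row sums. Without the projection terms, each row would equal either $\bar p$ or $(1-\gamma)\bar p+\gamma p_{t-1}$, where $t$ is its marking time. In total, the projection terms change each entry by at most
$$(T+1)^2H^{-7}\le(1-\gamma)/n.$$
So every $Q_t$ is stochastic. In $Q_{T+1}$, a row marked at time $t$ dominates $\gamma p_{t-1}$, and unmarked rows have entries at most $2/n$.

**Values.** Playing the earliest marked action at each state gives value at least $\gamma^{2(T+1)}\ge0.6$ at the start.

The supports of $p_0,\dots,p_T$ contain at most $(T+1)^2$ states. An unmarked row enters their union with probability at most $H^{-2}$, and pool states outside the union have only unmarked rows. Thus $\pi$ has value at most $2H^{-19}+1/H$ at the start. The gap exceeds $1/2$. ∎

## B Missing Proofs of Section 4

### B.1 Proof of Lemma 1

**Validity.** There are $H^{O(1)}$ Gaussian variables, so with probability $1-o(1)$ all have magnitude at most $1/\sigma$. Then $Q\ge0$.

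Each row sum has mean $1-1/(2H)$. The part carried by the lists in (2) has mean $\gamma$. Both are Gaussian with variance $O(H^{-3})$. With probability $1-o(1)$, every row sum is therefore at most $1$, and every list part is at least $1-2/H$.

**The optimal value is large.** Call the vertices $(i,x_i)$ *good*. Also call a gate $(i,x_i,y)$ good if $y$ is a prefix of $x_{i+1}$. These states form a path to the goal that contains $GL$ gates, all of them open. Call a junction good if it has a move to this path.

Consider the policy that always moves to the available state on the path that is closest to the goal. At a good gate $e$, a transition through $Y_e$ loses no progress. A transition through $X_e^1$ makes progress and has probability $\gamma/(q+1)\ge1/(2q)$. Count every other transition as a failure. This has probability at most $2/H$ per visit.

The expected number of gate visits before success or failure is at most $2qGL$. The expected number of steps is thus $O(qGL\log H)$. Since $\gamma^t\ge1-t/H$, for small $c$ we have
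$$V^*(\text{start})\ge1-O(qGL\log H/H)\ge0.9.$$

**Other choices have small value.** The good junctions are the entries of $Y_e$ for good gates $e$, and of $X_e^1$ for good gates and their siblings. There are at most $GL(M+2k)\le H^4$ of them.

Condition on the open bits, and let $e$ be a gate that is not good. Siblings of good gates are closed, so neither $Y_e$ nor $X_e^{o(e)}$ is among the lists that define the good junctions. Given those lists, the number of good entries in $Y_e$ and $X_e^{o(e)}$ is binomial with mean at most $(M+k)H^4/n\le1$. It is at least $H$ with probability at most $1/H!$.

By a union bound, with probability $1-o(1)$ every such gate enters a good state with probability at most
$$\frac{2H}{M+k}+\frac{H^4}{Hn}\le\frac3{H^2}.$$
Vertices and junctions that are not good have no move to a good state. Every vertex that is not good therefore has optimal value at most
$$(1-\gamma)\sum_{t\ge0}\gamma^t\,\frac{3t}{H^2}\le\frac3H.$$
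A $1/2$-optimal policy must move to $(G,x_G)$ with probability at least $0.4-3/H\ge1/3$. ∎

### B.2 Proof of Lemma 2

**Step 1: reduce calls to products with $Q$.** Given the lists, only $Q$ is unknown. A backup needs one right product with $Q$, and a push needs one left product.

For an evaluation, write $P_\pi=P'+FQC$. Here $P'$ is the known stochastic matrix obtained by sending all gates to the sink. The matrix $F$ embeds gate coordinates into state coordinates, and $(Cv)(s)=v(s)-v(\text{sink})$ for $s\in[n]$. With $Z=(I-\beta P')^{-1}$, the Woodbury identity gives
$$(I-\beta P_\pi)^{-1}=Z+\beta ZFQ\,(I-\beta CZFQ)^{-1}CZ.$$

The matrix $CZF$ is known and has $n$ rows. A batch of $n+1$ left products thus gives $CZFQ$ and $x^\top ZFQ$. One subsequent right product completes both outputs of the evaluation.

The algorithm can therefore be run in $2R$ rounds with at most $T$ right products and $T(n+1)$ left products. If $Q$ is invalid, we use the same formulas and stop with an arbitrary output when a step is undefined or a budget is exceeded.

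**Step 2: replace $\Xi$ by fresh noise.** Put $\varsigma=\sigma/(2Hn)$ and condition on the layers. Order the products, and let $\mathcal U$ and $\mathcal Y$ be the spans of the right and left vectors used so far. The answers so far determine $Q-\Pi_{\mathcal Y^\perp}Q\,\Pi_{\mathcal U^\perp}$.

Orthogonal components of a standard Gaussian are independent. By induction, given these answers, $\Pi_{\mathcal Y^\perp}\Xi\,\Pi_{\mathcal U^\perp}$ is standard Gaussian on $\mathcal Y^\perp\otimes\mathcal U^\perp$.

A new right vector is either redundant or can be replaced by the unit vector $u$ along its component in $\mathcal U^\perp$. The new information is $\Pi_{\mathcal Y^\perp}Qu$. It has the same conditional law as $\Pi_{\mathcal Y^\perp}(Q^0u+\varsigma g)$, for a fresh standard Gaussian vector $g$. Left products are treated symmetrically.

It therefore suffices to supply $Q^0u+\varsigma g$ and $y^\top Q^0+\varsigma g^\top$ for unit vectors $u$ and $y$, with fresh noise each time. The orthogonalization uses only the query vectors, so it preserves rounds.

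**Step 3: round.** For a right product, the player rounds $u$ to $2^{-H}\mathbb Z^n$ and submits it. For a left product, the player asks each layer for its contribution to $y^\top Q^0$, clipped to $[-2^H,2^H]$ and rounded to $2^{-H}\mathbb Z^n$. In both cases the player adds the Gaussian noise privately.

When all $|\xi_{e,j}|\le1/\sigma$, no clipping occurs and the mean of each answer changes by at most $H^{O(1)}2^{-H}$ in Euclidean norm. Two Gaussians with covariance $\varsigma^2I$ and means at distance $d$ are within total variation distance $d/\varsigma$. Summing over the polynomially many products gives total distance $o(1)$.

The submitted vectors and the messages of one layer take $O(Tn^2H)$ bits. This is at most $H^{18}/2$ for large $H$. ∎

### B.3 Proof of Lemma 3

Let $U_s\in\mathbb R^T$ be row $s$ of $U$. Up to a known invertible affine map, the answer is
$$\sum_{j\le k}U_{X^{o(e)}_{e,j}}+\sigma\sum_{j\le M}\xi_{e,j}U_{Y_{e,j}}.$$
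Given the lists, it is Gaussian with covariance $\sigma^2\Sigma$, where $\Sigma=\sum_jU_{Y_{e,j}}U_{Y_{e,j}}^\top$.

Set $\|z\|_*^2=z^\top\Sigma^+z$ on the range of $\Sigma$, and $\|z\|_*=\infty$ elsewhere. Given the lists, the total variation distance is at most $\min(1,\|d\|_*/\sigma)$, where
$$d=\sum_{j\le k}\big(U_{X^1_{e,j}}-U_{X^0_{e,j}}\big).$$

Let $z$ be an independent uniformly random row of $U$. Among the $M+1$ vectors consisting of $z$ and the $U_{Y_{e,j}}$, the leverage score of $z$ is $\|z\|_*^2/(1+\|z\|_*^2)$, read as $1$ when the norm is infinite. The scores sum to at most $T$, and the vectors are exchangeable. Hence
$$\mathbb E\min(1,\|z\|_*^2)\le2T/M.$$

Form $\bar d$ from $d$ by replacing each of its $2k$ vectors by zero if that vector has $\|\cdot\|_*>1$. Then $\Pr[d\ne\bar d]\le4kT/M=4T/q$. Given $Y_e$, the $k$ differences in $\bar d$ are independent and centered, so
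$$\mathbb E\|\bar d\|_*^2\le2k\cdot2T/M=4T/q.$$
The lists have the same law for both values of $o(e)$. The total variation distance is therefore at most
$$\frac{4T}q+\frac2\sigma\sqrt{\frac Tq}\le0.0004+0.02<\frac1{40}.\qquad∎$$

### B.4 Proof of Lemma 4

Write $f=f_t$.

**Fixed queries.** A *code* $b$ specifies the submitted vectors and the messages of layer $t$ through round $t$. There are at most $2^\Lambda$ codes.

For a fixed code $b$, let $a_b$ consist of the lists of layer $t$ and the entries of $Q^0u$ in that layer, for all vectors $u$ in $b$. This variable is defined whether or not the player produces $b$. Put
$$k_b(x,y)=\Pr[f(x)=y\mid a_b].$$

Different sibling pairs have independent coins and data in $a_b$. Let $\nu$ be the posterior probability that the first gate of a given pair is open. Then $\mathbb E|2\nu-1|$ is the total variation distance between the two possible laws of that pair's data. By Lemma 3, applied to both gates, it is at most $1/20$. Thus
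$$4\,\mathbb E[\nu^3+(1-\nu)^3]=1+3\,\mathbb E(2\nu-1)^2\le1.15<2^{1/4}.$$

The number $k_b(x,y)$ is a product of $L$ independent posterior probabilities along the path $y$, and all pairs have the same law. Therefore
$$\mathbb E\big[(Wk_b(x,f(x)))^2\big]=W^2\sum_y\mathbb E\,k_b(x,y)^3\le W^{1/4}.$$

Let $N_b$ count the $x$ with $k_b(x,f(x))>W^{-1/2}$. Markov's inequality gives $\mathbb EN_b\le W^{1/4}$. The trees are independent, so
$$\mathbb E\exp\big(N_b\ln2-W^{1/4}\big)\le1.\tag{4}$$

**Adaptive queries.** Let $\mathcal H=\{(x,y):K_t(x,y)>4W^{-1/2}\}$. This set is determined by $\mathcal F_t$, and
$$\mathbb E|D_t|=\mathbb E\sum_{(x,y)\in\mathcal H}K_t(x,y)\ge4W^{-1/2}\,\mathbb E|\mathcal H|.\tag{5}$$

Fix the player's coins and all layers other than $t$. Let $\hat b$ be the code actually produced. The history can be replayed from $(\hat b,a_{\hat b})$. Hence $\mathcal H=\mathcal H_{\hat b}$, where each set $\mathcal H_b$ is a function of $a_b$. We take $\mathcal H_b$ to be empty if the replay is inconsistent.

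Let $N_b'$ count the $x$ with $(x,f(x))\in\mathcal H_b$ and $k_b(x,f(x))\le W^{-1/2}$. Given $a_b$, this is a sum of independent indicators with total mean at most $W^{-1/2}|\mathcal H_b|$. Thus
$$\mathbb E\exp\big(N_b'\ln2-W^{-1/2}|\mathcal H_b|\big)\le1.\tag{6}$$

If $\mathbb Ee^{Z_b}\le1$ for every code $b$, Jensen's inequality gives
$$\mathbb EZ_{\hat b}\le\ln\sum_b\mathbb Ee^{Z_b}\le\Lambda\ln2.$$
Apply this to (4) and (6), and use $|D_t|\le N_{\hat b}+N'_{\hat b}$. Averaging over the variables we fixed yields
$$(\ln2)\,\mathbb E|D_t|\le2\Lambda\ln2+W^{1/4}+W^{-1/2}\,\mathbb E|\mathcal H|.$$
By (5), the last term is at most $\mathbb E|D_t|/4$. Rearranging proves the lemma. ∎

## C Missing Proofs of Section 5

### C.1 Proof of Lemma 5

We first describe one trial, with a cutoff $K$ and a label length $\ell$. For each state $s$, draw an independent rate-one Poisson process $\mathcal P_s$ on $(0,\infty)$. Give each point $\tau$ an independent uniform label $b(\tau)\in\{\pm1\}^\ell$. Store the points with $\tau\le K$, and define
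$$u_j(s)=\sum_{\tau\in\mathcal P_s,\ \tau\le K}\frac{b_j(\tau)}\tau,\qquad j=1,\dots,\ell.$$
The decoder forms the sign vector of $(p^\top u_j)_{j\le\ell}$. If exactly one stored point has this label, it returns the state of that point. Otherwise the trial fails.

**An ideal trial.** For each $s$ with $p(s)>0$, rescale the points of $\mathcal P_s$ to $\tau/p(s)$. The union is a rate-one Poisson process $\Gamma_1<\Gamma_2<\cdots$. The states of its points are independent with law $p$, and they are independent of the positions and labels.

Let $b^{(i)}$ be the label of the $i$th point, and let $Z_j=\sum_ib^{(i)}_j/\Gamma_i$. The series converges almost surely. Its characteristic function is
$$\exp\int_0^\infty(\cos(t/x)-1)\,dx=e^{-\pi|t|/2},$$
so $Z_j$ is Cauchy with density at most $2/\pi^2$.

Let $\mathcal E$ be the event that the sign vector of $Z$ equals $b^{(1)}$. This event is independent of the state of the first point.

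With probability $e^{-1}/(2\sqrt\ell)$, we have $\Gamma_1\le1/(2\sqrt\ell)$ and $\Gamma_2>1$. Independently of this, the points beyond $1$ contribute to each $Z_j$ a centered variable of variance $1$. By Chebyshev's inequality, all $\ell$ contributions have magnitude below $2\sqrt\ell$ with probability at least $3/4$. Thus $\Pr[\mathcal E]\ge1/(8\sqrt\ell)$.

**Errors.** The actual trial returns the state of the first point on $\mathcal E$ and fails otherwise, unless one of three events occurs.

1. *The first point is not stored.* This has probability at most $e^{-K}$.
2. *Truncation changes a sign.* The difference $Z_j-p^\top u_j$ is centered with variance $\sum_sp(s)^2/K\le1/K$. Comparing both it and $Z_j$ with $K^{-1/3}$ bounds the probability by $2\ell K^{-1/3}$.
3. *The first point is stored, but another stored label matches the sign vector.* Condition on the positions and states, and fix another stored point. In each coordinate, its label disagrees with $b^{(1)}$ with probability $1/2$. The first point has the larger weight, so by symmetry the sign then agrees with the other label with probability at most $1/2$. Coordinates are independent. The total probability is therefore at most $|\mathcal S|K(3/4)^\ell$.

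Run $\lceil8\sqrt\ell\ln(2/\delta')\rceil$ independent trials. Return the first success, or an arbitrary state if there is none. The ideal trials all fail with probability at most $\delta'/2$, and otherwise their output has law $p$.

Take $K$ to be a sufficiently large constant power of $|\mathcal S|/\delta'$, and $\ell=\lceil20\ln K\rceil$. The errors over all trials then sum to at most $\delta'/2$. The number of vectors is $O(\ell^{3/2}\log(1/\delta'))$. ∎

### C.2 Proof of Lemma 6

We use a row-by-row form of the total variance argument of [8].

For a row $e=(s,a)$, write $(Ax)_e=x(s)-\beta(Px)_e$. The slack $z=Aw-\rho$ is nonnegative and vanishes at some action of each state. Put
$$u=w-v,\qquad y=u+D\mathbf 1\in[0,2D]^{\mathcal S},\qquad\psi=4D^2\mathbf 1-y^2,$$
where the square is entrywise. The residual bound gives $Av-\rho\ge-\theta D$, and therefore
$$Ay\le z+\theta D+(1-\beta)D.$$

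Let $\mathbb V_e$ be the variance of $u$ under row $e$ of $P$. Since $0\le y(s)+\beta(Py)_e\le4D$,
$$\begin{aligned}\beta\mathbb V_e&\le\beta(Py^2)_e-\beta^2(Py)_e^2\\&=-(Ay^2)_e+\big(y(s)+\beta(Py)_e\big)(Ay)_e\\&\le(A\psi)_e+4Dz_e+4\theta D^2.\end{aligned}\tag{7}$$

Define
$$\lambda=\frac{\kappa\alpha}{16\theta}\le\frac1{16},\qquad\phi=\frac\lambda D\,\psi+\frac D\alpha\Big(4\lambda\theta+\frac{3\iota}{\lambda N}\Big)\mathbf 1.$$
The three terms of $\phi$ are at most $\kappa D/4$, $\kappa D/4$ and $\kappa D/2$, respectively. Thus $0\le\phi\le\kappa D$.

Each of $u+\phi$ and $u-\phi$ is obtained by applying a $2$-Lipschitz scalar function to the entries of $u$. Each therefore has variance at most $4\mathbb V_e$ under row $e$, and range of length at most $4D$. Both are independent of $\hat P$.

Apply Bernstein's inequality to each row, and add $N\delta'$ to its failure probability for the error of the sampler. Outside an event of the stated probability, for all $e$ and both signs,
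$$\big|((P-\hat P)(u\pm\phi))_e\big|\le\sqrt{\frac{8\mathbb V_e\iota}N}+\frac{8D\iota}{3N}\le\frac{\lambda\mathbb V_e}D+\frac{3D\iota}{\lambda N}.$$
Using (7), $1-\beta\ge\alpha$ and $4\lambda\le1$, we obtain the entrywise bound
$$\beta\,\big|(P-\hat P)(u\pm\phi)\big|\le A\phi+z.\tag{8}$$

The slack of a vector $x$ in the operator (3) is $Ex-\rho-\beta Pv-\beta\hat P(x-v)$. At $x=w\pm\phi$ it equals
$$z\pm A\phi+\beta(P-\hat P)(u\pm\phi).$$
By (8), the slack of $w+\phi$ is nonnegative in every row, so $\hat{\mathcal B}(w+\phi)\le w+\phi$. The slack of $w-\phi$ is at most $2z$, which vanishes at some action of each state, so $\hat{\mathcal B}(w-\phi)\ge w-\phi$.

The map $\hat{\mathcal B}$ is a monotone contraction. Its fixed point therefore lies between $w-\phi$ and $w+\phi$, and hence within $\kappa D$ of $w$. ∎
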